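\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\N{\mathbb{N}}
\def\ind{\mathbf{1}}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}

\title[Sensitivity of the stability region of coupled processors]{Sensitivity of the stability region of non work-conserving coupled processors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $M$ parallel queues with Poisson arrivals and exponential job sizes. The service rates depend on the set of busy queues in such a way that any two queues, the others being frozen, form a non work-conserving Generalized Processor Sharing system. For $M=2$, stability is decided by two linear inequalities on the loads. We first determine exactly when such a criterion survives for larger $M$. If the rate vectors used while a given queue is busy lie in one hyperplane, for each queue, then the stability region is an explicit polytope. Otherwise it depends on the mean job sizes, and it is neither convex nor semialgebraic for any choice of them. We then compute the factor by which the mean job sizes alone can move the stability threshold. Its supremum over all such systems is $2$ for $M=3$ and $M-\Theta(\sqrt M)$ in general.
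\end{abstract}

\maketitle

\section{Introduction}

Coupled processors are parallel queues whose service rates depend on which of them are busy. Their analysis goes back to Fayolle and Iasnogorodski \cite{FI}, and they describe both Generalized Processor Sharing (GPS) servers and interfering base stations \cite{BBHP}. Guillemin \cite{G} studied a non work-conserving GPS system with two queues. In suitable units, queue $i$ is served at rate $1$ when it is busy alone and at rate $\phi_i<1$ when both queues are busy, with $\phi_1+\phi_2>1$. The first result of \cite{G} is that the system with loads $\rho_1,\rho_2$ is stable if and only if
\begin{equation}
\label{two}
\rho_1+\frac{1-\phi_1}{\phi_2}\rho_2<1\quad\mbox{and}\quad \frac{1-\phi_2}{\phi_1}\rho_1+\rho_2<1 .
\end{equation}
This criterion is linear and involves only the loads. It makes no difference whether a load consists of many small jobs or of a few large ones.

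In this paper we determine how much of this remains true for $M$ queues with Poisson arrivals and exponential job sizes. Let $r(A)\in\R^M$ be the vector of service rates when $A$ is the set of busy queues. We assume that any two queues interact as in \cite{G} when the others are frozen (Condition~\ref{cond} below). We call the system \emph{flat} if for each $k$ there is a linear form $\ell_k$ such that
\begin{equation}
\label{flat}
\ell_k(r(A))=1\quad\mbox{whenever } k\in A .
\end{equation}
In words, each busy queue sees a work-conserving system, for its own way of measuring work. Two queues are always flat, and three or more are generically not.

We obtain two results for this class. The first is a dichotomy (Theorem~\ref{thmflat}). A flat system is stable if and only if $\ell_k(\rho)<1$ for all $k$. For every other system, the stability region depends on the mean job sizes. Whatever these sizes are, the region is not convex and cannot be described by finitely many polynomial inequalities.

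The second result (Theorem~\ref{thmgap}) measures the price of ignoring the job sizes. Let $\kappa_M$ be the supremum, over all systems in the class and all directions of the load vector, of the ratio between the stability thresholds for two choices of mean job sizes. Then $\kappa_2=1$, $\kappa_3=2$ and
\begin{equation}
\label{gap}
M-\sqrt{8M}\leq\kappa_M\leq M-c_0\sqrt M
\end{equation}
for an absolute constant $c_0>0$. Thus, in the worst case, any sufficient condition for stability that uses only the rates and the loads underestimates the admissible traffic by a factor close to $M$.

The closest earlier work is that of Borst, Jonckheere and Leskel\"a \cite{BJL}, who extend the saturation method of \cite{RE,Szp}. They describe the stability region of monotone coupled processors, up to its boundary, through the stationary laws of saturated subsystems. These laws are not known in general. It has long been recognized that such conditions may depend on more than the loads, which has motivated insensitive bounds and approximations \cite{BBHP,BMP}. For random access, the approximation of \cite{BMP} becomes exact as the number of queues grows, in contrast with \eqref{gap}. To our knowledge, neither the systems with an insensitive stability region nor the extent of the sensitivity had been determined. Theorem~\ref{thmflat} is a counterpart, for stability, of the characterization by Bonald and Prouti\`ere \cite{BP} of networks with an insensitive stationary law. Its easy half, the stability of flat systems, is in the spirit of the results on fluid networks in \cite{KW}.

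The proof of the dichotomy reduces a non-flat system to the two-queue model. We show that the empty queue probability of that model is never an algebraic function of the loads. The Riemann-Hilbert problem that gives this probability is classical \cite{FI,G}, and we use its formulation by busy periods from \cite{CB,BI}. The obstruction appears in heavy traffic, a regime also studied in \cite{KM}. For the different question of algebraicity in the transform variable, see \cite{BEFHR}. The lower bound in \eqref{gap} uses lightly loaded ``relay'' queues. They are almost always empty when their jobs are large, and they impose priorities on the other queues when their jobs are small.

The paper is arranged as follows. Section~\ref{model} describes the model and treats flat systems. Section~\ref{sectwo} deals with two queues. The dichotomy is proved in Section~\ref{secflat} and the estimates on $\kappa_M$ in Section~\ref{secgap}. Section~\ref{conclusion} lists open questions, and a technical lemma is proved in the Appendix.

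\section{Model description and preliminary results}
\label{model}

\subsection{Notation}

Let $I=\{1,\dots,M\}$ with $M\geq2$. We write $A+i$ for $A\cup\{i\}$ and $A-i$ for $A\setminus\{i\}$. A \emph{system} is a family of vectors $r(A)\in\R^I$, $A\subset I$, with $r_i(A)>0$ for $i\in A$ and $r_i(A)=0$ otherwise. Queue $i$ has load $\rho_i\geq0$ and mean job size $1/\nu_i$. The vector $N$ of queue lengths is the Markov process on $\N^I$ in which $n_i$ increases by one at rate $\nu_i\rho_i$ and decreases by one at rate $\nu_ir_i(A)$, where $A=\{j:n_j>0\}$. Its generator is denoted by $L$.

The system is \emph{stable} if $N$ has a stationary law $\pi$. This law is unique since $0$ can be reached from every state. We write $\pi(A)$ for the probability that the set of busy queues is $A$. The stability region $\Lambda(\nu)$ is the set of $\rho\in[0,\infty)^I$ for which the system is stable. Changing the unit of work of queue $i$ multiplies $r_i$, $\rho_i$ and $1/\nu_i$ by a common factor and leaves $N$ unchanged.

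For distinct $i,j\notin A$, set
$$
\phi_{ij}(A)=\frac{r_i(A+i+j)}{r_i(A+i)} .
$$
The system is \emph{monotone} if all these ratios are at most $1$. Our theorems concern the following class, which for $M=2$ is the model of \cite{G}.

\begin{condition}
\label{cond}
For all $A\subset I$ and all distinct $i,j\notin A$, we have $\phi_{ij}(A)<1$ and $\phi_{ij}(A)+\phi_{ji}(A)>1$.
\end{condition}

\subsection{Saturation}

\emph{Saturating} queue $k$ produces the system $r^k$ on $I-k$ defined by $r^k_i(A)=r_i(A+k)$. Condition~\ref{cond} is preserved when a queue is saturated or deleted. Once $k$ is fixed, a prime denotes a vector with its $k$th coordinate removed. The generator and stationary law of $r^k$ at load $\rho'$ are denoted by $L^k$ and $\pi^k$, and
$$
g_k(\rho')=\sum_{A\subset I-k}\pi^k(A)\,r_k(A+k)
$$
is the mean service rate of the saturated queue. We use the following known facts about monotone systems.

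\begin{itemize}
\item[(P1)] Raising the loads or lowering the rates increases $N$ in the stochastic order \cite[Lemma~1]{BJL}. In particular, $N'$ is dominated by the saturated system, and $N$ by independent $M/M/1$ queues with loads $\rho_i/r_i(I)$.
\item[(P2)] In a stable system, $\rho=\sum_A\pi(A)r(A)$.
\item[(P3)] Let $w$ be a positive vector with $w\cdot\rho<1$ and $w\cdot r(A)\geq1$ for all $A\neq\emptyset$. By Foster's criterion the system is stable, and the mean time to reach $0$ from $n$ is at most $(1-w\cdot\rho)^{-1}\sum_iw_in_i/\nu_i$. By (P2), $\pi(\emptyset)\geq1-w\cdot\rho$.
\item[(P4)] If $r^k$ is stable at $\rho'$ and $\rho_k<g_k(\rho')$, then $r$ is stable at $\rho$ \cite[Lemma~1 and Proposition~5]{BJL}.
\item[(P5)] Call $\rho$ \emph{ordered} if, for a suitable numbering of the queues and for every $k$, queues $1,\dots,k-1$ are stable when queues $k,\dots,M$ are saturated, and $\rho_k$ is less than the mean service rate of queue $k$ in that regime. Every positive vector of $\Lambda(\nu)$ is a limit of ordered vectors \cite[Theorem~4]{BJL}.
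\end{itemize}

The next lemma is a form of the usual separation of time scales.

\begin{lemma}
\label{slow}
Let $r$ be monotone and let $\nu_k\to0$, all other parameters being fixed. Assume that $r^k$ is stable and that $r$ remains stable. Then the measure $\P(N'=\cdot\,,N_k>0)$ converges in total variation to $(\rho_k/g_k(\rho'))\,\pi^k$.
\end{lemma}

\begin{proof}
Call this measure $\mu$. Stationarity, applied to the function $\ind_{\{n'=x,\,n_k>0\}}$, gives $(\mu L^k)(x)=O(\nu_k)$ for every $x$. The measures $\mu$ are tight by (P1). Every limit point is therefore a multiple $p\pi^k$ of $\pi^k$, and (P2) gives $\rho_k=p\,g_k(\rho')$.
\end{proof}

The following lemma is proved in the Appendix.

\begin{lemma}
\label{tube}
Let $r$ be monotone and fix $\nu$ and $k$.
\begin{itemize}
\item[(i)] The probabilities $\pi(A)$ are real-analytic functions of $\rho$ on $\prod_i[0,r_i(I))$.
\item[(ii)] There is a convex neighborhood $U$ of $0$ in $[0,\infty)^{I-k}$ such that, for $\rho'\in U$, the system is stable if and only if $\rho_k<g_k(\rho')$.
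\item[(iii)] The probabilities $\pi(A)$ are real-analytic on $T=\{\rho:\rho'\in U,\ 0\leq\rho_k<g_k(\rho')\}$, and $\pi(I)\to\pi^k(I-k)$ as $\rho_k\uparrow g_k(\rho')$ for $\rho'\in U$.
\end{itemize}
\end{lemma}

\subsection{Flat systems}

The $M$ vectors $r(A)$ with $k\in A$ and $|A|\leq2$ form a basis of $\R^I$. The only linear form equal to $1$ on all of them is
$$
\ell_k(\rho)=\frac{\rho_k}{r_k(\{k\})}+\sum_{i\neq k}\frac{1-\phi_{ki}(\emptyset)}{r_i(\{i,k\})}\,\rho_i .
$$
Under Condition~\ref{cond} its coefficients are positive. The system is \emph{flat} if \eqref{flat} holds for all $k$ and $A$, and \emph{nearly flat} if it holds for all $k$ and all $A\neq I$. A system with at most two queues is flat.

\begin{lemma}
\label{satflat}
Assume Condition~\ref{cond}. If $r$ is flat (resp. nearly flat), then so is $r^j$ for every $j$. If $r$ is flat and $w\geq0$ is a nonzero vector with $w_k=0$, then
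\begin{equation}
\label{maxpr}
\ell_k(w)<\max\{\ell_j(w):w_j>0\}.
\end{equation}
\end{lemma}

\begin{proof}
For $k\neq j$, the number $\alpha_k=\ell_k(r(\{j\}))=(1-\phi_{kj}(\emptyset))/\phi_{jk}(\emptyset)$ lies in $(0,1)$. The form
$$
\ell^j_k=\frac{\ell_k-\alpha_k\ell_j}{1-\alpha_k}
$$
vanishes at $r(\{j\})$, so it does not involve the $j$th coordinate. It equals $1$ wherever $\ell_j$ and $\ell_k$ both do. This proves the first claim, which for a nearly flat system only needs a proof when $M\geq4$. If $r$ is flat, the $\ell_k^j$ are the forms attached to $r^j$.

We prove \eqref{maxpr} by induction on $M$. Let $j$ attain the maximum on the right, and call this maximum $m$. If $w_j$ is the only nonzero coordinate, then $\ell^j_k(w)=0<m$. Otherwise, by induction, $\ell^j_k(w)<\ell^j_i(w)$ for some $i\neq j$ with $w_i>0$, and $\ell^j_i(w)\leq m$ because $\ell_i(w)\leq m=\ell_j(w)$. In both cases $\ell_k(w)=(1-\alpha_k)\ell^j_k(w)+\alpha_km<m$.
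\end{proof}

\begin{proposition}
\label{polytope}
If $r$ is flat and satisfies Condition~\ref{cond}, then for every $\nu$
\begin{equation}
\label{region}
\Lambda(\nu)=\{\rho\geq0:\ell_k(\rho)<1\mbox{ for all }k\}.
\end{equation}
\end{proposition}

\begin{proof}
Taking $w=r(A)$ in \eqref{maxpr} shows that $\ell_k(r(A))\leq1$ for all $k$ and $A$. In a stable system, (P2) then gives $\ell_k(\rho)\leq1-\pi(\emptyset)<1$.

Conversely, assume that $\eps=1-\max_k\ell_k(\rho)>0$. For $n\neq0$, set $w_i=n_i/\nu_i$, $m=\max_k\ell_k(w)$ and $V(n)=(\sum_k\ell_k(w)^p)^{1/p}$. By \eqref{maxpr} and compactness, there is $\theta<1$ such that $\ell_k(w)\leq\theta m$ whenever $n_k=0$. Since $V$ is smooth and homogeneous of degree one,
\begin{align*}
LV(n)&=\sum_k\Big(\frac{\ell_k(w)}{V}\Big)^{p-1}\big(\ell_k(\rho)-\ell_k(r(A))\big)+O(1/|n|)\\
&\leq\Big(\frac mV\Big)^{p-1}\big(-\eps+M\theta^{p-1}\big)+O(1/|n|).
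\end{align*}
We have $(m/V)^{p-1}\geq1/M$, so Foster's criterion applies when $p$ is large.
\end{proof}

\section{The empty queue probability for two queues}
\label{sectwo}

In this section $M=2$, $r_j(\{j\})=1$ and $r_j(I)=\phi_j\in(0,1)$, with $\sigma=\phi_1+\phi_2-1\neq0$. The vector $\nu$ is fixed. We set $m_j=\nu_j\phi_j$, $a_j=\rho_j/\phi_j$ and $\bar a_j=1-a_j$, and we assume that $0<a_j<1$. The system is then stable by (P1), and we write $p_0=\pi(\emptyset)$.

\subsection{Associated Riemann-Hilbert problem}

Let $x_j(z)$ be the Laplace transform of the busy period of an $M/M/1$ queue with service rate $m_j$ and load $a_j$. It is analytic outside a compact subset of the negative axis, vanishes at infinity, and satisfies $|x_j|\leq1$ for $\Re z\geq0$. Moreover,
\begin{equation}
\label{busy}
z=m_j(1/x_j-1)X_j,\qquad X_j:=1-a_jx_j=\tfrac12\big(\bar a_j-z/m_j+\sqrt{D_j}\big),
\end{equation}
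where $D_j=(\bar a_j-z/m_j)^2+4z/m_j$. We abbreviate $X=X_1(z)$ and $Y=X_2(-z)$. Both have positive real part on the imaginary axis. With $\theta_1=\phi_1$ and $\theta_2=1-\phi_2$, define
$$
K_j(z)=\theta_jX+(1-\theta_j)Y,\qquad \Theta_j=\frac1\pi\int_0^\infty\arg K_j(\ii t)\,\frac{dt}t .
$$
The following is a symmetric version of the formula for $p_0$ in \cite{G}. We include its short derivation.

\begin{lemma}
\label{p0}
We have $(1-\ell_1(\rho))(1-\ell_2(\rho))=p_0^2\,e^{2(\Theta_1-\Theta_2)}$.
\end{lemma}

\begin{proof}
Let $G_A$ be the expectation of $x^{N_1}y^{N_2}$ on the event that the set of busy queues is $A$. Stationarity gives
$$
\sum_AG_A\Big[\nu_1\rho_1(x-1)+\nu_2\rho_2(y-1)+\nu_1r_1(A)\big(\tfrac1x-1\big)+\nu_2r_2(A)\big(\tfrac1y-1\big)\Big]=0 .
$$
Take $x=x_1(z)$ and $y=x_2(-z)$ with $z\in\ii\R$. By \eqref{busy}, the bracket equals $(r_1(A)/\phi_1-1)z/X-(r_2(A)/\phi_2-1)z/Y$. Hence
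$$
(X-Y)p_0+K_1G_{\{1\}}/\phi_1-K_2G_{\{2\}}/\phi_2=0 .
$$
Since $K_1-K_2=\sigma(X-Y)$, this reads $K_1\Psi_1=K_2\Psi_2$, where $\Psi_j=1+\sigma G_{\{j\}}/(\phi_jp_0)$. The function $\Psi_1$ is analytic in the right half-plane and $\Psi_2$ in the left one. Both are continuous up to the axis and tend to $1$ at infinity.

The function $\gamma=\log K_2-\log K_1$ is analytic along the axis and at infinity, where it vanishes. Let
$$
\Gamma(z)=\frac1{2\pi}\int_\R\frac{\gamma(\ii t)}{z-\ii t}\,dt .
$$
By the Plemelj formulas, $\Psi_1e^{-\Gamma}$ and $\Psi_2e^{-\Gamma}$ glue into an entire function, which equals $1$ by Liouville's theorem. Since $\gamma(-\ii t)=\overline{\gamma(\ii t)}$, the two limits of $\Gamma$ at $0$ are $\pm\gamma(0)/2+\Theta_1-\Theta_2$. Thus $\Psi_1(0)\Psi_2(0)=e^{2(\Theta_1-\Theta_2)}$. Finally, (P2) gives $1-\ell_2(\rho)=p_0+\sigma\pi(\{1\})/\phi_1=p_0\Psi_1(0)$, and likewise $1-\ell_1(\rho)=p_0\Psi_2(0)$.
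\end{proof}

\subsection{Heavy traffic}

Define $\beta_j\in(0,\pi/2)$ by $\tan\beta_j=\frac{1-\theta_j}{\theta_j}\sqrt{m_1/m_2}$. Since $\sigma\neq0$, we have $\beta_1\neq\beta_2$.

\begin{lemma}
\label{heavy}
Fix $\omega\in(0,\pi/2)$ with $\omega\neq\beta_j$. At the point $\bar a_1=2\eps\cos\omega/\sqrt{m_1}$, $\bar a_2=2\eps\sin\omega/\sqrt{m_2}$, we have
$$
\lim_{\eps\to0}\ \bar a_1\frac{\partial\Theta_j}{\partial\bar a_1}=\frac{(\omega-\beta_j)S_j+\beta_j}{\pi}-\frac12,\qquad\mbox{where}\quad S_j=\frac{\sin2\beta_j}{\sin2(\omega-\beta_j)} .
$$
\end{lemma}

\begin{proof}
We drop the index $j$. From \eqref{busy}, $\partial X/\partial\bar a_1=X/\sqrt{D_1}$, so that
$$
\bar a_1\frac{\partial\Theta}{\partial\bar a_1}=\frac1\pi\int_0^\infty\Im W(\ii\eps^2\tau)\,\frac{d\tau}\tau,\qquad W=\frac{\theta X}{K}\,\frac{\bar a_1}{\sqrt{D_1}} .
$$
The bounds below justify both this differentiation and the passage to the limit. With $\xi_1=\sqrt{\cos^2\omega+\zeta}$ and $\xi_2=\sqrt{\sin^2\omega-\zeta}$, Equation~\eqref{busy} gives
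$$
W(\eps^2\zeta)\to W_0(\zeta)=\frac{(\cos\omega+\xi_1)\cos\beta}{(\cos\omega+\xi_1)\cos\beta+(\sin\omega+\xi_2)\sin\beta}\,\frac{\cos\omega}{\xi_1}.
$$
On a fixed disk around $\zeta=0$ these functions are analytic and the convergence is uniform. They are real at $0$, so $\Im W(\ii\eps^2\tau)=O(\tau)$ near $0$, uniformly in $\eps$.

For $z=\ii m_1t$, Equation~\eqref{busy} yields $t=(a_1-|x_1|^{-2})\Im x_1$, whence $t\,\Im X\geq0$. It also yields $X^2=\bar a_1X+\ii t(1-X)$, whence $\Re(X^2)=\bar a_1\Re X+t\,\Im X\geq0$. Therefore $|\theta X|\leq\sqrt2\,\theta\,\Re X\leq\sqrt2\,|K|$. As $|D_1|\geq|\Im D_1|\geq2|t|$, we get $W(\ii\eps^2\tau)=O(\tau^{-1/2})$ uniformly in $\eps$. By dominated convergence, the required limit is the principal value of $\frac1{2\pi\ii}\int_{\ii\R}W_0(\zeta)\,d\zeta/\zeta$.

Substitute $\xi_1=\cos s$ and $\xi_2=\sin s$ with $0<\Re s<\pi/2$. Then $W_0\,d\zeta/\zeta=-Q(s)\,ds$, where
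$$
Q(s)=\frac{2\cos\beta\cos\omega\sin s}{(\cos(\omega-\beta)+\cos(s-\beta))(\cos s-\cos\omega)},
$$
and $s$ runs downwards through $\omega$. The function $Q$ is $2\pi$-periodic and decays exponentially as $|\Im s|\to\infty$. Its only pole with $0\leq\Re s\leq\pi/2$ is $\omega$, with residue $R=-\cos\beta\cos\omega/\cos(\omega-\beta)$. The limit thus equals
$$
\frac1{2\pi\ii}\int_{\pi/2-\ii\infty}^{\pi/2+\ii\infty}Q(s)\,ds-\frac R2=\frac1{2\pi}\sum_{\pi/2<\Re s<5\pi/2}s\operatorname{Res}_sQ-\frac R2 ,
$$
as one sees by integrating $sQ(s)$ around this strip. The poles in the strip are $2\pi+\omega$, $2\pi-\omega$, $\pi+\omega$ and $\pi-\omega+2\beta$. They are simple, with residues $R$, $-1$, $S-R$ and $1-S$, respectively. The result follows.
\end{proof}

We call a function $F$ of the loads \emph{algebraic} if $\Pi(\rho,F(\rho))=0$ for all small $\rho\geq0$, for some nonzero real polynomial $\Pi$. A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities, and a function is semialgebraic if its graph is. Semialgebraic functions are algebraic, and they are closed under derivatives, suprema and limits. Conversely, an analytic function that satisfies a nontrivial polynomial equation on an open rectangle is semialgebraic. See \cite[Chapters~2 and~8]{BCR}.

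\begin{proposition}
\label{trans2}
For all $\nu$ and all $\phi_1,\phi_2\in(0,1)$ with $\phi_1+\phi_2\neq1$, neither $\pi(\emptyset)$ nor $\pi(I)$ is an algebraic function of $(\rho_1,\rho_2)$.
\end{proposition}

\begin{proof}
By (P2), $p_0=1-\rho_1-\rho_2+\sigma\pi(I)$, so it suffices to consider $p_0$. Assume that it is algebraic. By Lemma~\ref{tube}(i), it is then semialgebraic on the whole square $0<a_1,a_2<1$. By Lemma~\ref{p0}, so are $e^{2(\Theta_1-\Theta_2)}$ and its logarithmic derivative. By Lemma~\ref{heavy}, $(\omega-\beta_1)S_1-(\omega-\beta_2)S_2$ is a semialgebraic function of $\tan\omega$.

Now $S_1$ and $S_2$ are rational in $\tan\omega$. They are not identical, since $\omega=\beta_1$ is a pole of $S_1$ and not of $S_2$. Hence $\omega$ itself is a semialgebraic function of $\tan\omega$ on some interval, which is false.
\end{proof}

\section{Systems with an explicit stability condition}
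\label{secflat}

We now return to $M$ queues. Write $F=\pi(I)$ and $F^k=\pi^k(I-k)$. By (P2) for the saturated system, $(\rho',g_k(\rho'))=\sum_A\pi^k(A)r(A+k)$. If $r$ is nearly flat, applying $\ell_k$ gives
\begin{equation}
\label{facet}
\ell_k(\rho',g_k(\rho'))=1+\delta_kF^k(\rho'),\qquad\delta_k=\ell_k(r(I))-1 .
\end{equation}
This identity carries Proposition~\ref{trans2} to any number of queues.

\begin{lemma}
\label{transM}
If $r$ is nearly flat and satisfies Condition~\ref{cond}, then $F$ is not an algebraic function of $\rho$, for any $\nu$.
\end{lemma}

\begin{proof}
We use induction on $M$. The case $M=2$ is Proposition~\ref{trans2}, after a change of units. Let $M\geq3$, fix $k$, and assume that $\Pi(\rho,F(\rho))=0$ near $0$ with $\Pi\neq0$.

Let $H(\rho,z)=1+\delta_kz-\ell_k(\rho)$. Since $H(0,F(0))=1$, we may divide $\Pi$ by a power of $H$ and assume that $\Pi$ does not vanish identically on the hyperplane $H=0$. The coefficient of $\rho_k$ in $\ell_k$ is nonzero, so $(\rho',z)$ are coordinates on this hyperplane. The restriction of $\Pi$ is thus a nonzero polynomial $\Pi_1(\rho',z)$.

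By Lemma~\ref{tube}(iii), the identity $\Pi(\rho,F(\rho))=0$ extends to the connected set $T$. Letting $\rho_k\uparrow g_k(\rho')$ shows that $\Pi$ vanishes at $(\rho',g_k(\rho'),F^k(\rho'))$ for $\rho'\in U$. By \eqref{facet}, this point lies in the hyperplane, so $\Pi_1(\rho',F^k(\rho'))=0$. As $r^k$ is nearly flat by Lemma~\ref{satflat}, this contradicts the induction hypothesis.
\end{proof}

We can now prove the dichotomy.

\begin{theorem}
\label{thmflat}
Under Condition~\ref{cond}, the following statements are equivalent:
\begin{itemize}
\item[(a)] the system is flat;
\item[(b)] $\Lambda(\nu)$ does not depend on $\nu$;
\item[(c)] $\Lambda(\nu)$ is convex for at least one $\nu$;
\item[(d)] $\Lambda(\nu)$ is semialgebraic for at least one $\nu$.
\end{itemize}
When they hold, the stability region is given by \eqref{region}.
\end{theorem}

\begin{proof}
By Proposition~\ref{polytope}, (a) implies the other statements. Assume that the system is not flat. Choose a minimal set $B$ such that $\ell_k(r(B))\neq1$ for some $k\in B$. Then $|B|\geq3$ and the queues in $B$ form a nearly flat system. Its stability region is the intersection of $\Lambda(\nu)$ with a coordinate subspace, so it inherits each of (b), (c) and (d). We may therefore assume that $B=I$ and $\delta_k\neq0$.

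By Lemma~\ref{tube}(ii), $g_k(\rho')=\sup\{\rho_k:\rho\in\Lambda(\nu)\}$ for small $\rho'$. By \eqref{facet}, $g_k$ is an affine function plus a nonzero multiple of $F^k$, with coefficients that do not depend on $\nu$. By Lemmas~\ref{satflat} and~\ref{transM}, $F^k$ is not algebraic. This excludes (d).

If (c) held, then $F^k$ would be convex or concave near $0$. It is not convex, because it vanishes on the axes and is positive for positive $\rho'$. It is not concave, because $0<F^k(t\rho')=O(t^2)$ as $t\to0$ for positive $\rho'$, by (P1).

If (b) held, then by Lemma~\ref{tube}(i) the function $F^k$ would be independent of $\nu$ on $\prod_{i\neq k}(0,r_i(I))$. Fix $i\neq k$ and let $\nu_i\to0$. Lemma~\ref{slow}, applied to queue $i$ of the system $r^k$, shows that $F^k/\rho_i$ does not depend on $\rho_i$. This holds for every $i$, so $F^k$ is a constant multiple of $\prod_{i\neq k}\rho_i$. It is then algebraic, a contradiction.
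\end{proof}

To conclude this section, consider a GPS server with weights $w_i>0$ whose total speed is $c(A)$, so that
\begin{equation}
\label{gps}
r_i(A)=\frac{w_i}{D(A)}\quad(i\in A),\qquad D(A)=\frac1{c(A)}\sum_{j\in A}w_j .
\end{equation}
Assume that $c$ and $D$ are strictly increasing on nonempty sets, as they are in \cite{G}. A new busy queue then raises the total speed and slows down each of the other queues. The ratio $\phi_{ij}(A)=D(A+i)/D(A+i+j)$ lies strictly between $\sum_{l\in A+i}w_l/\sum_{l\in A+i+j}w_l$ and $1$, so Condition~\ref{cond} holds.

\begin{corollary}
For such a server, the statements of Theorem~\ref{thmflat} hold if and only if there are constants $d_0,\dots,d_M$ such that $D(A)=d_0+\sum_{i\in A}d_i$ for all $A\neq\emptyset$. The stability condition is then
$$
\sum_id_i\frac{\rho_i}{w_i}+d_0\frac{\rho_k}{w_k}<1\quad\mbox{for all }k .
$$
\end{corollary}

\begin{proof}
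If $D$ has this form, the displayed linear forms satisfy \eqref{flat}. Conversely, let $\ell_{ki}$ be the coefficients of $\ell_k$. Flatness means that $D(A)=\sum_{i\in A}\ell_{ki}w_i$ for $k\in A$. Thus $D(A+i)-D(A)=\ell_{ki}w_i$ for $k\in A$ and $i\notin A$. The choice $A=I-i$ shows that this number $d_i$ does not depend on $k$. Hence $D(A)-\sum_{i\in A}d_i$ is constant on nonempty sets.
\end{proof}

With equal weights and a speed that depends only on $n=|A|$, the only flat case is therefore Amdahl's law $c(n)=n/(d_0+d_1n)$. For instance, the diversity gain $c(n)=1+\frac12+\dots+\frac1n$ gives $n/c(n)=1,\frac43,\frac{18}{11}$ for $n=1,2,3$. For every $M\geq3$, its stability region depends on $\nu$ and is neither convex nor semialgebraic.

\section{Worst-case analysis}
\label{secgap}

For a positive load vector $\rho$, let $t^*(\rho,\nu)=\sup\{t:t\rho\in\Lambda(\nu)\}$ be the stability threshold in the direction $\rho$. We set
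$$
\kappa_M=\sup\frac{t^*(\rho,\nu)}{t^*(\rho,\tilde\nu)},
$$
where the supremum is over all systems of $M$ queues satisfying Condition~\ref{cond} and all positive vectors $\rho$, $\nu$ and $\tilde\nu$.

\begin{theorem}
\label{thmgap}
We have $\kappa_2=1$ and $\kappa_3=2$. There is an absolute constant $c_0>0$ such that for all $M\geq2$
$$
M-\sqrt{8M}\leq\kappa_M\leq M-c_0\sqrt M .
$$
\end{theorem}

The value of $\kappa_2$ follows from Proposition~\ref{polytope}. For the rest of the proof, call a system \emph{triangular} if the rate of each busy queue depends only on the queues that precede it. The first $k$ queues then form an autonomous system, in which saturating queue $k$ has no effect on the others.

\subsection{Lower bound}

For an integer $b\geq1$, let $\psi_b(u)=u(1-1/u)^b$ for $u\geq1$ and $\psi_b(u)=0$ for $0\leq u\leq1$. This function is continuous, and strictly increasing on $[1,\infty)$.

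\begin{proposition}
\label{relay}
If $q>1$ and $\psi_{b_J}\circ\dots\circ\psi_{b_1}(q)\leq1$, then $\kappa_M\geq q$ for every $M>\sum_{j=1}^J(b_j+1)$.
\end{proposition}

\begin{proof}
Arrange the queues in the order $B_1,s_1,\dots,B_J,s_J,B_{J+1}$. Here $B_j$ is a block of $b_j$ queues for $j\leq J$, each $s_j$ is a single queue called a relay, and the nonempty block $B_{J+1}$ holds the remaining queues. Let $\Omega_j$ be the event that $s_1,\dots,s_{j-1}$ are empty, and $E_j$ the event that all queues of $B_j$ are empty. For a small $\eps>0$, define a monotone triangular system and a load vector $\rho$ as follows:
\begin{itemize}
\item a queue of $B_j$ has load $1$, and its rate is $1$ on $\Omega_j$ and $\eps^2$ otherwise;
\item the relay $s_j$ has load $\eps$, and its rate is $1$ on $E_j$ and $\eps^2$ otherwise.
\end{itemize}
The mean rate available to a queue of $B_j$ is $v_j=\P(\Omega_j)+\eps^2(1-\P(\Omega_j))$, and $v_1=1$.

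We run the system at load $t\rho$ and choose the $\nu_i$ one at a time, in the order of the queues. Each choice leaves the law of the earlier queues unchanged. Provided that stability is maintained, Lemma~\ref{slow} allows us to take the $\nu_i$, $i\in B_j$, successively so small that
\begin{equation}
\label{indep}
\big|\P(E\cap E_j)-\P(E)(1-t/v_j)^{b_j}\big|\leq\eps
\end{equation}
for every event $E$ determined by the queues before $B_j$.

\emph{Relays with large jobs.} Fix $t<1$. We show by induction on $j$ that, for small $\eps$, the queues before $B_j$ can be made stable with $\P(\Omega_j)=1-O(\eps)$. If this holds for $j$, then $v_j>t$, so the queues of $B_j$ are stable by (P4) for any job sizes. For $j\leq J$, choose these sizes as in \eqref{indep}. Then $\P(E_j)\geq(1-t)^{b_j}-O(\eps)>t\eps$, so $s_j$ is stable by (P4). By Lemma~\ref{slow}, when $\nu_{s_j}$ is small this relay is busy with probability at most $2t\eps/\P(E_j)=O(\eps)$. This completes the induction. Hence, for small $\eps$, the whole system is stable at $t\rho$ for some $\nu$.

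\emph{Relays with small jobs.} Fix $t>1/q$, let $\eps<t/2$, and suppose that the system is stable at $t\rho$ for every $\nu$. Choose the job sizes in $B_j$ as in \eqref{indep}, and write $s=s_j$. Stationarity, applied to the function $2^{-n_s}\ind_{E_j^c}$, gives
$$
\nu_s\Big(\frac{t\eps}2-\eps^2\Big)\,\E\big[2^{-N_s}\ind_{E_j^c}\big]\leq\sum_{i\in B_j}\nu_i(t+1).
$$
We can thus take $\nu_s$ so large that $\P(N_s=0,E_j^c)\leq\eps$. Then $\P(\Omega_{j+1})\leq\P(\Omega_j\cap E_j)+\eps$. By (P2), we have $v_j\geq t$ for all $j\leq J+1$. Together with \eqref{indep}, this yields
$$
v_{j+1}/t\leq\psi_{b_j}(v_j/t)+3\eps/t .
$$
Since $v_1/t<q$, we have $\psi_{b_J}\circ\dots\circ\psi_{b_1}(v_1/t)<1$. For small $\eps$, continuity then gives $v_{J+1}<t$, a contradiction. Hence the system is unstable at $t\rho$ for some $\tilde\nu$.

By (P1), the ratio of the two thresholds exceeds any given number below $q$ once $\eps$ is small. It remains to enforce Condition~\ref{cond}. Multiply each $r(A)$ by $(1-\eta)^{|A|}$. For $i<j$, we then have $\phi_{ij}(A)=1-\eta$ and $(1-\eta)\eps^2\leq\phi_{ji}(A)\leq1-\eta$, so the condition holds for small $\eta$. Multiplying all rates and loads by one constant only changes the time scale. By (P1), each threshold is therefore multiplied by a number in $[(1-\eta)^M,1]$, and we let $\eta\to0$.
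\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thmgap}]
Since $\psi_1(2)=1$, we have $\kappa_3\geq2$. In general, let $q=\lceil M-\sqrt{8M}\rceil$. We may assume that $q\geq2$. Write $T_i=i(i+1)/2$. If $u=T_i+d$ with $1\leq d\leq i+1$, then $T_d=T_{d-1}+d\leq u$, and so
$$
\psi_{d+1}(u)\leq u-(d+1)+T_d/u\leq T_i .
$$
Thus $d+2$ queues, namely a block and its relay, suffice to go from $T_i+d$ down to $T_i$. Let $T_J<q\leq T_{J+1}$ and go through $q,T_J,\dots,T_1=1$. With one final queue, this takes $q+2J$ queues. As $J^2<2q$, we have $q+2J<q+\sqrt{8M}<M+1$, and Proposition~\ref{relay} applies.
\end{proof}

\subsection{Upper bound}

The construction pays for its relays, and also for the parallel service inside its blocks. The following argument shows that losses of this order are unavoidable.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thmgap}]
We must bound $t^*(\rho,\tilde\nu)$ from below for positive $\rho\in\Lambda(\nu)$. By (P5) and (P1), we may assume that $\rho$ is ordered for $\nu$.

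\emph{Three queues.} Saturate queue $3$. The system $r^3$ is flat and is stable for $(\rho',\nu)$, hence also for $(\rho'/2,\tilde\nu)$. Let $\mu$ and $\tilde\mu$ be the corresponding laws of the set of busy queues. By (P2) and Proposition~\ref{polytope} applied to $r^3$, queue $i$ is busy under $\tilde\mu$ with probability at most $\ell_i(\rho'/2)<1/2$, where $\ell_i$ is the form attached to $r^3$. In units where $r^3_i(\{i\})=1$, (P2) and (P3) give
$$
\mu(\emptyset)\leq1-\max(\rho_1,\rho_2)\leq1-(\rho_1+\rho_2)/2\leq\tilde\mu(\emptyset).
$$
A nonempty decreasing family of subsets of $\{1,2\}$ either equals $\{\emptyset\}$ or contains all the sets avoiding one of the two queues. So $\tilde\mu\geq\mu/2$ on every such family. The function $A\mapsto r_3(A+3)$ is positive and decreasing, so its mean under $\tilde\mu$ is at least half its mean under $\mu$, and exceeds $\rho_3/2$. By (P4), $\rho/2\in\Lambda(\tilde\nu)$. Thus $\kappa_3\leq2$.

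\emph{At least four queues.} Choose units so that $r_k(\{k,\dots,M\})=1$ for all $k$. Then $\rho_k\leq1$, and the first busy queue is always served at rate at least $1$. For $j<k$, let $A_{jk}=\{j\}\cup\{k,\dots,M\}$. Let $p$ be the probability that queue $j$ is busy, for $(\rho,\nu)$, when queues $k,\dots,M$ are saturated. By monotonicity, $\rho_j\leq p\,r_j(A_{jk})$ and $\rho_k\leq1-p+r_k(A_{jk})$. Consequently,
\begin{equation}
\label{pair}
\rho_j,\rho_k\geq\tfrac9{10}\ \mbox{ and }\ r_j(A_{jk})<\tfrac32\quad\Longrightarrow\quad r_k(A_{jk})\geq\tfrac12 .
\end{equation}

Let $b=\lfloor\sqrt M\rfloor$ and $m=\lfloor b/2\rfloor\geq\sqrt M/4$. Split the first $mb\leq M/2$ queues into $m$ consecutive blocks of size $b$. Call a block \emph{heavy} if all its loads are at least $9/10$. In a heavy block with last queue $l$, call a queue $j<l$ \emph{fast} if $r_j(A_{jl})\geq3/2$. Call a block \emph{plain} if it is heavy and has no fast queue.

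Suppose first that at least $m/2$ blocks are not plain. If the first element $j$ of a set $A$ is fast, then $\sum_ir_i(A)\geq3/2$. Indeed, let $k=\min((A-j)\cup\{l\})$, so that $A\subset A_{jk}$. If $r_j(A_{jk})\geq3/2$, the claim is clear. Otherwise $k<l$, so $k\in A$ and $r_k(A)\geq1/2$ by \eqref{pair}. Set $w_j=2/3$ for fast queues and $w_j=1$ for the others. Then $w\cdot r(A)\geq1$ for all $A\neq\emptyset$. Each block that is not plain contains a queue with $w_j\rho_j\leq9/10$, so $w\cdot\rho\leq M-m/20$. By (P3),
$$
t^*(\rho,\tilde\nu)\geq(M-m/20)^{-1}.
$$

Suppose now that at least $m/2$ blocks are plain. In such a block, $r_j(A_{jk})\leq r_j(A_{jl})<3/2$ for all $j<k$, so $r_k(A_{jk})\geq1/2$. Lower the rate of each busy queue $k$ to $r_k(A\cup\{k,\dots,M\})$. This gives a monotone triangular system with rates at most $1$, in which the first busy queue has rate $1$. Run it with $\tilde\nu$ at load $t\rho$, where $1\leq tM\leq3/2$. Let $f_k$ be the probability that its first $k$ queues are empty. By (P3), the first $mb$ queues are stable and $f_k\geq1/4$ for $k\leq mb$.

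Consider a plain block. Construct its departures by thinning independent Poisson processes of rates $\tilde\nu_k$. Its queues then dominate $M/M/1$ queues with loads at least $9/(10M)$, which are independent of each other and of the earlier queues. At least two of these are busy with probability at least
$$
\binom b2\Big(\frac9{10M}\Big)^2\Big(1-\frac9{10M}\Big)^{b-2}\geq\frac{c_1}M,
$$
where $c_1\in(0,1)$ is absolute. So the first two busy queues both belong to this block with probability at least $c_1/(4M)$. These events are disjoint for different blocks, and on each of them the first $mb$ queues have total rate at least $3/2$. By (P2),
$$
t\,mb\geq1-f_{mb}+\frac{c_1m}{16M}.
$$

For $k>mb$, if the first $k-1$ queues are stable and $f_{k-1}>t$, then the first $k$ queues are stable by (P4), and $f_k\geq f_{k-1}-t$ by (P2). The whole system is therefore stable when $f_{mb}>t(M-mb)$, which holds if $tM<1+c_1m/(16M)$. By (P1),
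$$
t^*(\rho,\tilde\nu)\geq\frac1M\Big(1+\frac{c_1}{64\sqrt M}\Big).
$$
In both cases $1/t^*(\rho,\tilde\nu)\leq M-c_0\sqrt M$ for an absolute constant $c_0>0$.
\end{proof}

\section{Conclusion}
\label{conclusion}

Under Condition~\ref{cond}, the linear stability condition \eqref{two} extends to flat systems and to no others, even if polynomial inequalities are allowed. In the worst case, the loads determine the stability threshold only up to a factor $M-\Theta(\sqrt M)$. Two questions remain open. We have not determined the constant in front of $\sqrt M$. Also, our extremal systems use widely separated rates and job sizes and are not of the weighted form \eqref{gps}. We do not know whether the ratio of thresholds stays bounded as $M\to\infty$ for those servers.

\appendix

\section{Proof of Lemma~\ref{tube}}

\subsection*{Analyticity}
Suppose that at some $\rho$ there is a function $V\geq1/2$, with bounded ratios at neighboring states, such that $LV\leq-cV$ outside a finite set for some $c>0$. Then $L$ is a bounded operator for the norm $\sup|f|/V$, and it is affine in $\rho$. The drift inequality persists for nearby loads with a smaller $c$. By \cite[Theorem~16.0.1]{MT}, it implies that the system is stable and that the powers of an aperiodic uniformized kernel converge in operator norm to the projection $f\mapsto\pi f$. Thus $0$ is an isolated simple eigenvalue of $L$. Its eigenprojection depends analytically on $\rho$ \cite[Chapter~VII, \S1.3]{Kato}, and so does each $\pi(A)$.

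Statement (i) follows by taking $V=\sum_iz^{n_i}$, with $z>1$ such that $z\rho_i<r_i(I)$ for all $i$.

\subsection*{Necessity and the boundary limit}
Let $U$ be the set of $\rho'\geq0$ such that $\sum_{i\neq k}\rho_i/r_i(I)<\eps$, where $\eps\leq1/2$ is chosen below. By (P3), $r^k$ is stable on $U$. For a bounded function $f$ of $n'$, let
$$
h_f(n')=-\E_{n'}\int_0^\tau\big(f(N'(t))-\pi^kf\big)\,dt,
$$
where the process has generator $L^k$ and $\tau$ is its hitting time of $0$. By (P3), $|h_f(n')|\leq C|n'|$ uniformly on $U$, where $|n'|=\sum_{i\neq k}n_i$. We have $L^kh_f=f-\pi^kf$ away from $0$, and also at $0$ because both sides have mean zero under $\pi^k$. The functions $Lh_f$ and $L^kh_f$ agree when $n_k>0$ or $n'=0$. Hence, with a larger $C$,
$$
|Lh_f-L^kh_f|\leq C|n'|\ind_{\{n_k=0\}} .
$$

Assume that $r$ is stable. By (P1), $\E|N'|\leq2\eps$, and so $\E[Lh_f(N)]=0$. By Harris' theorem \cite{Harris}, a monotone Markov process on a finite partially ordered set preserves positive correlations if it jumps only between comparable states. Apply this to the system with finite buffers, started empty, and let first the buffers and then the time tend to infinity. We obtain $\E[|N'|\ind_{\{N_k=0\}}]\leq\E|N'|\,\P(N_k=0)$. Therefore
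\begin{equation}
\label{close}
|\E f(N')-\pi^kf|\leq2C\eps\,\P(N_k=0).
\end{equation}

Let $f_0(n')=r_k(A+k)$, where $A$ is the support of $n'$. Then $\pi^kf_0=g_k(\rho')$, and $\E f_0(N')\geq\rho_k+r_k(I)\P(N_k=0)$ by (P2). If $\eps$ is small enough, \eqref{close} gives
$$
g_k(\rho')-\rho_k\geq\tfrac12r_k(I)\,\P(N_k=0)>0 .
$$
This proves the necessity in (ii), and shows that $\P(N_k=0)\to0$ as $\rho_k\uparrow g_k(\rho')$. The limit in (iii) follows from \eqref{close} with $f=\prod_{i\neq k}\ind_{\{n_i>0\}}$.

\subsection*{Sufficiency}
Let $\rho\in T$ and $Z=\sum_{i\neq k}2^{n_i}$. Since $\rho_i<r_i(I)/2$ for $i\neq k$, we have $LZ\leq C_1-cZ$ for some $C_1,c>0$. Put $\eta=(g_k(\rho')-\rho_k)/C_1$ and
$$
V=e^{\gamma n_k/\nu_k}\big(1+\gamma h_{f_0}+\gamma\eta Z\big).
$$
For small $\gamma>0$, the second factor is at least $1/2$ and lies between two positive multiples of $Z$. When $n_k>0$,
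$$
e^{-\gamma n_k/\nu_k}LV\leq\gamma\big[(\rho_k-f_0)+(f_0-g_k)+\eta(C_1-cZ)+O(\gamma Z)\big]=\gamma Z\big[-\eta c+O(\gamma)\big].
$$
When $n_k=0$, we have $LV\leq\gamma[O(1+|n'|)-\eta cZ+O(\gamma Z)]$. For small $\gamma$, the function $V$ therefore satisfies the assumptions of the first paragraph. This proves the sufficiency in (ii) and the analyticity in (iii). \qed

\end{document}
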